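# Thompson Sampling Need Not Reach Equilibrium in Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Potential games are the standard class in which decentralized learning is expected to find an equilibrium. Convergence under bandit feedback is known for exponential weights and for several purpose-built dynamics. It has remained open for Thompson sampling (TS), where the available guarantee needs two players and a condition on their payoffs. We answer the question in the negative. We construct an exact potential game with six players, two actions each, and a unique Nash equilibrium, which is strict. With positive probability, independent TS players visit this equilibrium in at most 1% of the rounds in the long run, and their regret is linear infinitely often. For Gaussian TS, adding a constant to one player's payoffs raises this probability to at least $1/2-o(1)$. With a seventh player, the equilibrium has frequency zero and every player earns strictly more than in equilibrium. The six-player game also defeats UCB, and it defeats $\epsilon$-greedy and Boltzmann exploration under every vanishing schedule.

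## 1 Introduction

In an exact potential game, a single function records the gain from every unilateral change of action [Monderer and Shapley, 1996a]. The class contains congestion games [Rosenthal, 1973] and many models of routing, channel selection and oligopoly. Better replies raise the potential and so cannot cycle. This fact underlies a large literature on learning equilibria.

In many applications, a player sees neither the payoff function nor the other players' actions. It is then natural to run a multi-armed bandit algorithm on one's own rewards. Common choices are Thompson sampling (TS) [Thompson, 1933; Agrawal and Goyal, 2013], upper confidence bounds (UCB) and $\epsilon$-greedy [Auer et al., 2002]. Of these, TS looks the most likely to converge. It explores every action forever, its private randomness breaks symmetry, and it becomes greedy as data accumulate.

Do independent TS players converge to a Nash equilibrium in every potential game? We show that they do not, even if the equilibrium is unique and strict. Their empirical play can also fail to approach the larger set of coarse correlated equilibria. The proof uses only that a learner eventually prefers the action with the higher empirical mean. The result therefore survives any change of Gaussian prior, variance inflation or exploration rate.

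**Related Work.** Fictitious play converges in potential games when actions are observed [Monderer and Shapley, 1996b]. With bandit feedback, there are convergence guarantees for actor-critic learning [Leslie and Collins, 2006], experimentation dynamics [Marden et al., 2009], and exponential weights with importance-weighted estimates [Héliou et al., 2017]. Independent value-based learners in cooperative games go back to Claus and Boutilier [1998].

The closest work is by Xiong et al. [2024]. They prove that two TS players converge to a Nash equilibrium under a condition on the payoff matrices, and they report that collusive outcomes can arise without it. Abe et al. [2026] study TS in zero-sum games, with one posterior draw controlling both players. Lin et al. [2026] study the convergence of regret matching in potential games. To our knowledge, no earlier theorem decides whether an exact potential suffices for independent TS.

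For deterministic UCB, failures are known. Two players with identical histories can collide forever [Besson and Kaufmann, 2018; Boursier and Perchet, 2019], and synchronized experiments can sustain high prices [Hansen et al., 2021]. Trinh and Combes [2021] proposed private randomization as a remedy for the first phenomenon. Our example needs no synchronized experiments, and randomization does not remove it.

Two older ideas are related to our construction. A greedy learner does not persist with an action assessed below the worst payoff of another action [Sarin and Vahid, 1999]. Players whose aspirations reflect past payoffs may abandon an equilibrium [Karandikar et al., 1998].

## 2 Setting

Each player $i$ has action set $\{0,1\}$ and mean payoff $u_i(a)$ at profile $a$. The game has *exact potential* $\Phi$ if, for all $i$ and $a_{-i}$,
$$u_i(1,a_{-i})-u_i(0,a_{-i})=\Phi(1,a_{-i})-\Phi(0,a_{-i}).$$

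In round $t$, the players choose a profile $A(t)$, independently given the past. Player $i$ observes only $u_i(A(t))+\xi_i(t)$. Given the past and $A(t)$, the noise $\xi_i(t)$ is centered and subgaussian with a fixed parameter. By *Gaussian noise* we mean independent standard normal variables.

Let $N_{i,a}(t)$ be the number of rounds up to $t$ in which $i$ plays $a$. Let $\hat\mu_{i,a}(t)$ be its average observed reward in those rounds. The regret of player $i$ is
$$R_i(t)=\max_{a\in\{0,1\}}\sum_{s\le t}\big(u_i(a,A_{-i}(s))-u_i(A(s))\big).$$
Empirical play approaches the set of coarse correlated equilibria exactly when $\limsup_t\max_iR_i(t)/t\le0$.

**Motivating example.** Suppose several services repeatedly choose between bundles of shared resources, and each runs TS on its own measured performance. This is a congestion game. Every finite exact potential game is isomorphic to a congestion game with general resource costs [Monderer and Shapley, 1996a], so our negative answer applies to that class.

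## 3 Algorithms

Our main subject is the following rule.

> **Algorithm 1: Independent Gaussian TS (player $i$, round $t+1$)**
> 1. For $a\in\{0,1\}$, independently draw $\theta_a\sim\mathcal N\Big(\frac{N_{i,a}(t)\hat\mu_{i,a}(t)}{N_{i,a}(t)+1},\frac1{N_{i,a}(t)+1}\Big)$. The mean is $0$ for an unplayed action.
> 2. Play the action with the larger draw.
> 3. Update that action's count and empirical mean.

We need only a weak property of it.

**Definition 1 (Asymptotically greedy).** A learner is *asymptotically greedy* if, for all $\eta,L>0$, there is an $n$ with the following property. Write $b=1-a$. In round $t+1$, the learner plays $a$ with probability at most $\eta$ whenever
$$t\ge n,\qquad N_{i,a}(t)\ge\eta t,\qquad N_{i,b}(t)\ge n,\qquad \hat\mu_{i,a}(t)\le\hat\mu_{i,b}(t)-\eta,$$
and both empirical means lie in $[-L,L]$. A learner has *full support* if it always gives both actions positive probability.

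Algorithm 1 has full support. It is asymptotically greedy by Chebyshev's inequality, because each draw has bias and variance $O(1/N_{i,a})$ relative to $\hat\mu_{i,a}$. The same argument covers other Gaussian priors and constant variance inflation. It also covers Beta TS once payoffs are rescaled to be Bernoulli means.

Both properties are immediate for $\epsilon_t$-greedy with $0<\epsilon_t\to0$, and for Boltzmann exploration with positive temperature tending to zero.

UCB plays each action once and then maximizes $\hat\mu_{i,a}+c\sqrt{\log t/N_{i,a}}$. It lacks full support. It is asymptotically greedy, since the bonus vanishes when $N_{i,a}\ge\eta t$.

## 4 Theoretical Results

The game has a *mover* $X$, two *timers* $Y_1,Y_2$, two *latches* $W_1,W_2$, and a *brake* $Z$. We write a profile as the string $x\,y_1y_2\,w_1w_2\,z$ and put
$$k=w_1+w_2,\qquad \ell=y_1+y_2+k,\qquad B=10^7,\qquad a^*=111110.$$

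**Definition 2 (The game $\Gamma_\delta$).** For $\delta\in(0,1)$, the potential is as follows.

| Profiles | $\Phi$ |
|---|---|
| $z=1$ | $-\ell-2005x$ |
| $z=0,\ x=0,\ \ell=0$ | $\delta$ |
| $z=0,\ x=0,\ \ell\ge1,\ k\le1$ | $-\ell-1$ |
| $z=0,\ x=0,\ k=2$ | $y_1+y_2-B$ |
| $z=0,\ x=1,\ y_1=0$ | $1+\delta-\ell$ |
| $z=0,\ x=1,\ y_1=1,\ y_2=0$ | $1001+\delta-k$ |
| $z=0,\ x=1,\ y_1=y_2=1$ | $2001+\delta+2000k$ |

Action $1$ has the following payoffs.

- The mover gets $1+y_1$ if $z=0$ and $k\le1$, and $-2000$ otherwise.
- A latch gets $1000$ if $x=y_1=y_2=1$ and $z=0$, and $0$ otherwise.
- The timers and the brake get $0$.

Action $0$ pays $u_i(0,a_{-i})=u_i(1,a_{-i})+\Phi(0,a_{-i})-\Phi(1,a_{-i})$, so $\Phi$ is an exact potential.

**Theorem 1.** *For every sufficiently small $\delta>0$, the only Nash equilibrium of $\Gamma_\delta$, pure or mixed, is the strict equilibrium $a^*$. Moreover, there is a $c>0$ with the following property. Let each player run any asymptotically greedy learner with full support, possibly a different one for each player. Then, with positive probability,*
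$$\limsup_{t\to\infty}\frac1t\sum_{s\le t}\mathbf 1\{A(s)=a^*\}\le\frac1{100}
\qquad\text{and}\qquad
\limsup_{t\to\infty}\max_i\frac{R_i(t)}t\ge c.\tag{1}$$
*Under Gaussian noise, any subset of the players may run UCB instead.*

Fix such a $\delta$. The probability of failure need not be small.

**Theorem 2.** *Add a positive integer $M$ to all payoffs of the mover, which changes neither the potential nor the equilibrium. If all players run Algorithm 1 under Gaussian noise, then (1) has probability at least $1/2-o(1)$ as $M\to\infty$.*

Independent copies of this game again form a potential game with a unique equilibrium. Hence the probability of convergence can be made arbitrarily close to zero. The failure can also benefit every player.

**Theorem 3.** *There is a seven-player exact potential game with a unique Nash equilibrium, which is strict, with the following property. If all players run Algorithm 1, then with positive probability the equilibrium has limiting frequency zero, and the lower limit of every player's average payoff exceeds its equilibrium payoff by at least $1/2$.*

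Appendix A sketches the proof of Theorem 1, and Appendix B gives it in full. Appendix C proves Theorems 2 and 3.

### 4.1 Discussions

**Hardness.** A learner compares averages collected at different times, and so against different opposing play. When both actions currently pay less than their averages, it keeps switching between them, even if one is much worse. This can lower the potential.

The difficulty is to make this happen forever. A rarely used action has an easily changed average, and near a tie the learners' choices are hard to predict. We therefore prove a deterministic statement in which an adversary resolves all near-ties and controls a small constant fraction of the rounds.

**Robustness.** Lemma 3 below allows a small bias in the rewards. Consequently (1), with a smaller $c$, holds with positive probability in every game sufficiently close to $\Gamma_\delta$. Equalities among payoffs are not the cause of the failure.

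**Scope.** We have not optimized the constants or the number of players. The regret bound concerns infinitely many horizons, rather than all large ones. The theorems do not decide convergence for two-player potential games or for identical-interest games.

## 5 Conclusion

An exact potential does not guarantee that independent TS players learn an equilibrium, even a unique and strict one. The obstruction is shared by the standard bandit algorithms that rank actions by empirical means. It would be interesting to find the smallest number of players for which it occurs, and to decide whether it occurs in congestion games with affine costs.

## References

- K. Abe, K. Ariu and P.-A. Wang. Thompson sampling for learning in zero-sum games. arXiv:2610.18899, 2026.
- S. Agrawal and N. Goyal. Further optimal regret bounds for Thompson sampling. *AISTATS*, 2013.
- P. Auer, N. Cesa-Bianchi and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 2002.
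- L. Besson and E. Kaufmann. Multi-player bandits revisited. *ALT*, 2018.
- E. Boursier and V. Perchet. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. *NeurIPS*, 2019.
- C. Claus and C. Boutilier. The dynamics of reinforcement learning in cooperative multiagent systems. *AAAI*, 1998.
- K. Hansen, K. Misra and M. Pai. Algorithmic collusion: Supra-competitive prices via independent algorithms. *Marketing Science*, 2021.
- A. Héliou, J. Cohen and P. Mertikopoulos. Learning with bandit feedback in potential games. *NeurIPS*, 2017.
- R. Karandikar, D. Mookherjee, D. Ray and F. Vega-Redondo. Evolving aspirations and cooperation. *Journal of Economic Theory*, 1998.
- D. Leslie and E. Collins. Generalised weakened fictitious play. *Games and Economic Behavior*, 2006.
- T. Lin, Q. Qian, Y. Shi and J. Li. Does regret matching converge in potential games? arXiv:2612.30801, 2026.
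- J. Marden, H. P. Young, G. Arslan and J. Shamma. Payoff-based dynamics for multiplayer weakly acyclic games. *SIAM Journal on Control and Optimization*, 2009.
- D. Monderer and L. Shapley. Potential games. *Games and Economic Behavior*, 1996a.
- D. Monderer and L. Shapley. Fictitious play property for games with identical interests. *Journal of Economic Theory*, 1996b.
- R. Rosenthal. A class of games possessing pure-strategy Nash equilibria. *International Journal of Game Theory*, 1973.
- R. Sarin and F. Vahid. Payoff assessments without probabilities: A simple dynamic model of choice. *Games and Economic Behavior*, 1999.
- W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 1933.
- C. Trinh and R. Combes. A high performance, low complexity algorithm for multi-player bandits without collision sensing information. arXiv:2102.10200, 2021.
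- Y. Xiong, N. Chen and X. Gao. Is Thompson sampling susceptible to algorithmic collusion? arXiv:2405.17463, 2024.

## A Proof Sketch of Theorem 1

Suppose the mover has almost never played $1$. Play then either stalls away from equilibrium or runs through the cycle
$$000000\to100000\to110000\to\underbrace{111110}_{a^*}\rightleftarrows011110\to0{*}{*}111\to\cdots\to000000 .$$

The mover switches to $1$, and the timers follow one after the other. Their delays give action $1$ a strict lead in the mover's averages. The latches then switch and collect a large payoff, which holds them at $1$ for a while.

The equilibrium $a^*$ pays the mover far less than it is used to. Its two averages meet, and it starts using action $0$ again, although that action is now much worse. This hurts the brake, which switches before the latches release. Once the brake has switched, action $0$ is good for the mover again.

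The mover is left with a low average for action $1$, supported by many observations. It avoids that action until these observations are a negligible part of the history, which restores the starting condition.

## B Proof of Theorem 1

We begin with notation. Let $S_{i,a}(t)$ be the sum of the *mean* payoffs $u_i(A(s))$ over rounds $s\le t$ with $A_i(s)=a$. Put $m_{i,a}=S_{i,a}/N_{i,a}$. For the mover we abbreviate these to $N_a,S_a,m_a$. All payoffs are bounded in absolute value by $U=2B$. Constants in $O(\cdot)$ are absolute.

Definition 2 gives the following payoffs to a player who plays $0$ in the stated profile. We name three classes of profiles.

| Profile | $X$ | $Y_1$ | $Y_2$ | $W_j$ | $Z$ |
|---|---|---|---|---|---|
| *rest*: $x=0,z=1$ | $5$ | $1$ | $1$ | $1$ | – |
| $x=z=1$ | – | $1$ | $1$ | $1$ | – |
| $000000$ | $0$ | $2+\delta$ | $2+\delta$ | $2+\delta$ | $\delta$ |
| *stray*: $x=z=0,\ \ell\ge1,\ k\le1$ | $<0$ | $1$ | $1$ | $1$ if $k=0$; $\ge B-6$ if $k=1$ | $-1$ |
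| *pit*: $x=z=0,\ k=2$ | $[-B-8000,-B]$ | $-1$ | $-1$ | – | $2y_1+2y_2+2-B$ |
| $x=1,z=0,y_1=0$ | – | $-1000$ if $y_2=0$; less otherwise | $1$ | $1$ | $2006+\delta$ |
| $x=1,z=0,y_1=1,y_2=0$ | – | – | $-1000-2001k$ | $1$ | $3007+\delta$ |
| $x=1,z=0,y_1=y_2=1$ | – | – | – | $-1000$ | $4008+\delta+2001k$ |

Fix $0<\varepsilon\le\delta^2$ and $t_0\ge1/\varepsilon$. A round $s+1>t_0$ is *regular* if every player $i$ plays a previously used action $a$ with
$$m_{i,a}(s)\ge m_{i,1-a}(s)-\varepsilon .$$
This inequality is waived for the mover's action $0$ when $N_1(s)\le\varepsilon s$. A sequence of profiles is *admissible* if:

- every action, except possibly the mover's action $1$, is used by time $t_0$;
- $N_1(t_0)\le\sqrt\varepsilon\,t_0$ and $S_{Z,0}(t_0)\ge-\varepsilon t_0$;
- for every $t$, at most $\varepsilon t$ rounds in $(t_0,t]$ are irregular.

A history of length $t_0$ is *$n$-prepared* if it satisfies the second condition, every action other than the mover's action $1$ has at least $n$ plays, and $|\hat\mu_{i,a}-m_{i,a}|\le\varepsilon/8$ for every action used.

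**Proof of Theorem 1.** Lemma 1 gives the equilibrium claim. Choose $\delta$ small enough for Lemma 2. Then choose $\varepsilon\le\delta^2$ and $c$ as in Lemma 4. By these two lemmas, every admissible sequence satisfies (1). By Lemma 3, it remains to show that an $n$-prepared history has positive probability for large $n$ and $t_0$.

Prescribe $n$ rounds of $011111$, followed by $000000$ until time $t_0$. If these actions are forced, the history is $n$-prepared with probability close to one for large $n$ and $t_0\ge2n$, by Lemma 6. Learners with full support give the prescribed actions positive probability at every history. So the same event has positive probability without forcing.

If some players run UCB, the noise is Gaussian. Insert two initial rounds in which everyone uses both actions, in the order required by their algorithms. Let $Q$ greatly exceed all payoffs and all bonuses up to time $t_0$. For a UCB player other than the mover, choose the rewards as follows.

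1. The first reward of action $0$ is near $Q$.
2. The empirical mean of action $1$ stays near $2Q$ until its last prescribed play, whose reward brings it near $m_{i,1}$.
3. The empirical mean of action $0$ then stays near $Q$ until round $t_0$, whose reward brings it near $m_{i,0}$.

For a UCB mover, make its single observation of action $1$ accurate, and treat action $0$ as above. Give all other players small noise. These are open conditions on the rewards, under which UCB follows the prescription. The resulting prepared histories have positive probability. ∎

**Lemma 1.** *The profile $a^*$ is the unique Nash equilibrium of $\Gamma_\delta$, and it is strict. This remains true if every player's payoff at $a^*$ is raised by the same $\kappa\in[0,2]$.*

*Proof.* In an equilibrium, let bars denote probabilities of action $1$. Suppose $\bar x<1/2003$. A latch's gain from action $1$ is at most $2002$ when $x=1$, and at most $-1$ when $x=0$. So $k=0$. The same bounds then hold for the timers, so $\ell=0$. The brake then strictly prefers $0$, and the mover strictly prefers $1$. This is a contradiction, so $\bar x\ge1/2003$.

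The brake's expected gain from action $0$ is at least
$$2006\bar x-(1-\bar x)+\Big[2000\,\bar x\bar y_1\bar y_2(\bar w_1+\bar w_2)-B(1-\bar x)\bar w_1\bar w_2\Big].\tag{2}$$
The bracket is nonnegative if $\bar w_1\bar w_2=0$. Otherwise both latches weakly prefer $1$. Their gain is $-1$ when $z=1$, so it is nonnegative given $z=0$. Hence
$$2002\,\bar x\bar y_1\bar y_2\ge(B-6)(1-\bar x)\bar w_j\qquad(j=1,2).$$
Multiplying by $\bar w_{3-j}$ and summing shows again that the bracket is nonnegative.

So (2) is positive and $z=0$. Given this, the choices $x=1$, $y_1=1$, $y_2=1$ and $w_1=w_2=1$ are successively strictly dominant. Every unilateral deviation from $a^*$ strictly lowers the potential. ∎

**Lemma 2.** *For all sufficiently small $\delta$ and all $\varepsilon\le\delta^2$, every admissible sequence satisfies:*

*(a) $N_1(t)\le t/100$ for all $t\ge t_0$;*

*(b) for infinitely many $t$, one of the sets $\{x=0\}$ and $\{\ell=0\}$ contains at least $(1-2\sqrt\varepsilon)t$ of the first $t$ profiles.*

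*Proof.* We repeatedly use Lemma 5, calling it the *budget bound at level $\lambda$*. For every player other than the mover, $m_{i,1}\ge0$. A regular play of action $0$ therefore requires $m_{i,0}\ge-\varepsilon$. In particular,
$$S_{Z,0}(t)\ge-O(\varepsilon t)\qquad(t\ge t_0).\tag{3}$$
For a timer or the brake, a regular play of action $1$ requires $m_{i,0}\le\varepsilon$.

Call $\tau\ge t_0$ *fresh* if $N_1(\tau)\le\sqrt\varepsilon\,\tau$. The time $t_0$ is fresh. Starting from any fresh $\tau$, we show that either (a) and (b) hold from then on, or (a) holds until a later fresh time. This suffices, because fresh times satisfy the condition in (b).

**Step 1: before the mover can switch.** Let $\sigma\ge\tau$ be the first time with $m_0\le2+\varepsilon$. Since $m_1\le2$, every regular round in $(\tau,\sigma]$ has $x=0$. Thus $N_1(t)\le2\sqrt\varepsilon\,t$ on this interval, and we are done if $\sigma=\infty$.

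Suppose $\sigma<\infty$. By (3) and the table, only $O(\delta\sigma)$ of the first $\sigma$ profiles are stray or pit. Each rest profile pays the mover $5$, and $S_0(\sigma)\le(2+\varepsilon)\sigma$. So there are at most $0.4\sigma+O(\delta\sigma)$ rest profiles. Consequently, at least $\sigma/2$ of the first $\sigma$ profiles equal $000000$. All but $O(\delta\sigma)$ of the others are rest profiles.

**Step 2: the first timer.** Let $T>\sigma$ be the first subsequent time with $m_{Y_1,0}\le\varepsilon$. Regular rounds in $(\sigma,T]$ have $y_1=0$. Put $e(t)=\delta\sigma+\varepsilon t$. We claim that, for $\sigma\le t\le T$,
$$\text{all but }O(e(t))\text{ profiles in }(\sigma,t]\text{ are }000000,\ 000001\text{ or }100000.\tag{4}$$
We prove this by induction, together with $N_{i,0}(t)\ge t/4$ for $i\in\{X,Y_2,W_1,W_2\}$. Assume these count bounds hold from $\sigma$ to $t-1$.

- Except when $x=y_1=1$, a latch earns at least $1$ from action $0$ and nothing from action $1$. Up to a time $s$, there are $O(e(s))$ exceptional rounds. Hence $m_{W_j,0}\ge3/4$. The budget bound at level $1/2$ leaves only $O(e(t))$ plays of $w_j=1$ in $(\sigma,t]$.
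- The pit therefore has frequency $O(\delta)$ throughout. This gives $m_{Y_2,0}\ge3/4$, so regular rounds have $y_2=0$. It also gives $m_0\ge-O(\delta)$.
- Suppose a regular round $s+1$ has profile $100001$. Then $S_{Z,0}(s)\le\varepsilon s$. Each play of $100000$ adds at least $2006$ to this sum, and only $O(e(s))$ rounds since $\sigma$ have lowered it. By (3), $100000$ has occurred $O(e(s))$ times since $\sigma$. Regularity also requires $m_1(s)\ge-1$. Thus
$$0\le S_1(s)+N_1(s)\le O(e(s))-1999\,\#\{100001\text{ in }(\sigma,s]\}.$$
Applying this to the last such round bounds the count of $100001$ by $O(e(t))$.

This proves (4) at $t$. Since $S_{Y_1,0}(t-1)>0$, the table gives $N_1(t)\le t/500+O(\delta t)$. Together with (4) and Step 1, this yields the count bounds at $t$, as well as (a).

If $T=\infty$, then (4) shows that $\ell\ge1$ has upper frequency $O(\varepsilon)$, which gives (b). So assume $T<\infty$.

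From now on, $\approx$, $\lesssim$ and $\gtrsim$ mean $=$, $\le$ and $\ge$ up to an **additive** $O(\delta T)$. "Almost all" means all but $O(\delta T)$. Steps 3–6 take place within $[T,2T]$.

Let $p$ count the plays of $100000$ up to $T$. From rounds with $x=0$, each timer and latch has earned between $T-p$ and $2T$ on action $0$, up to $O(\delta T)$. For the lower bound, the plays of $000000$ before $\sigma$ contribute at least $\sigma$, and almost all later rounds with $x=0$ contribute at least $1$. Since $S_{Y_1,0}(T)\approx0$, at time $T$ we have
$$\frac T{1001}\lesssim p\lesssim\frac T{500},\qquad T\lesssim S_{Y_2,0},\,S_{W_j,0}\lesssim2T,\qquad S_{W_j,1}\approx0,\qquad S_{Z,0}\approx2006p.\tag{5}$$
Also $m_1(T)=1+O(\delta)$. Put $\lambda_0=m_0(T)$. Then
$$-O(\delta)\le\lambda_0\le1+O(\delta).\tag{6}$$
To see the upper bound, consider the last regular round up to $T$ with $x=1$. Just before it, $m_0\le m_1+\varepsilon=1+O(\delta)$. From then until $T$, $S_{Z,0}\gtrsim2006p$. So regular rounds have $z=0$, and in them the mover's action $0$ pays at most $0$.

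**Step 3: the second timer.** Let $T_Z$ be the first time after $T$ with $m_{Z,0}\le\varepsilon$. Let $T_1$ be the first time after $T$ with $m_{Y_2,0}\le\varepsilon$, truncated at $\min(T_Z,2T)$. Regular rounds in $(T,T_1]$ have $y_2=z=0$. We apply the budget bound three times.

- As in Step 2, almost all rounds have $k=0$.
- Hence $m_1\ge1-O(\delta)$. The waiver no longer applies, because $N_1\gtrsim T/1001$. The mover's action $0$ pays at most $0$. By (6) and the bound at level $1-O(\delta)$, almost all rounds have $x=1$.
- Action $0$ of $Y_1$ then almost always pays $-1000$. By the bound at level $-\varepsilon$, almost all rounds have $y_1=1$.

So almost all profiles are $110000$. Let $q$ be their number. Each raises $S_{Z,0}$ and lowers $S_{Y_2,0}$ by $1000$. By (5), the truncation is not reached, and
$$T/1000\lesssim q\lesssim T/500.\tag{7}$$

**Step 4: the latches close.** Let $T_2$ be the first time $t\ge T_1$ with $m_1\le m_0+\varepsilon$, truncated at $\min(T_Z,2T)$. Regular rounds in $(T_1,T_2]$ have $x=1$ and $z=0$. The bound at level $-\varepsilon$, applied to $Y_1$ and then to $Y_2$, shows that almost all have $y_1=y_2=1$.

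In such rounds a latch's action $0$ pays $-1000$. By (5) and the same bound, each latch plays it $\lesssim T/500$ times. Let $r$ count the rounds of this step with $x=y_1=y_2=1$, $z=0$ and $k\le1$. Then $r\lesssim T/250$, so
$$p+q+r\lesssim0.008\,T.\tag{8}$$

Let $h(t)$ count the plays of $a^*$ in $(T,t]$. Throughout this step $m_0=\lambda_0+O(\delta)$. At its end,
$$0\lesssim S_1-\lambda_0N_1\approx(1-\lambda_0)p+(2-\lambda_0)(q+r)-(2000+\lambda_0)h(T_2).\tag{9}$$
Thus $h(T_2)\lesssim(p+q+r)/1000$ and $T_2\le1.01T$. Regular rounds only raise $S_{Z,0}$, so the truncation is again not reached. The expression in (9) is therefore $\approx0$, and (6) and (7) give
$$h(T_2)\gtrsim q/2001\gtrsim4.99\cdot10^{-7}\,T.\tag{10}$$

Let $v(t)$ count the rounds in $(T_2,t]$ whose profile is not $a^*$. We claim that
$$\text{if }T_2\le t\le2T\text{ and }v(t)\le1.5\cdot10^{-4}T,\text{ then a regular round }t+1\text{ has }k=2.\tag{11}$$

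Fix a latch $W$. Let $s+1$ be the first regular round in $(T_1,T_2]$ in which it plays $1$, and put $\lambda=m_{W,0}(s)\in[-1000,3]$. At time $s$, regularity gives $S_{W,1}-\lambda N_{W,1}\ge-\varepsilon s$.

Each later play of $a^*$ raises this quantity by at least $997$, and almost all plays counted in (10) come after $s$. Almost no round up to $T_2$ lowers it, and no round ever lowers it by more than $3$. Hence
$$S_{W,1}(t)-\lambda N_{W,1}(t)\gtrsim4.9\cdot10^{-4}T-3v(t).$$
Under the hypothesis of (11), this gives $m_{W,1}(t)\ge\lambda+10^{-5}$.

Almost all plays of action $0$ in $(s,T_2]$ pay $-1000$, so $m_{W,0}(T_2)\le\lambda+O(\delta)$. Irregular rounds change this mean by $O(\delta)$ in total, since $N_{W,0}\ge T/4$. Induction on $t$ now proves (11).

**Step 5: the mover leaves the equilibrium.** Let $T_3$ be the first $t\ge T_2$ such that
$$t=T_Z,\qquad\text{or}\qquad v(t)\ge2\cdot10^{-5}T,\qquad\text{or}\qquad N_1(t)\ge0.009T.$$
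Then $T_3\le1.02T$. By (11), regular rounds in $(T_2,T_3]$ have $z=0$ and $k=2$.

In these rounds action $0$ pays $Y_1$ at most $-1$. It also pays $Y_2$ at most $-1$ when $y_1=1$. Both timers start with $S_{Y_j,0}\approx0$. By the budget bound, almost all profiles are $a^*$ or $011110$.

Let $P(t)$ count the plays of $011110$ in $(T_2,t]$. By (3) and the table,
$$(B-6)P\lesssim8011N_1.$$
Therefore $P\lesssim10^{-5}T$ and $S_0\gtrsim-(B+8000)P\gtrsim-73T$. Since $N_0\ge0.99T$, we have $m_0\ge-80$ throughout.

The budget bound for the mover's action $1$, at level $-90$, now gives
$$0\lesssim S_1+90N_1\lesssim92(p+q+r)-1910\,h.$$
With (8), this yields $N_1\lesssim0.0084T$. Neither of the last two stopping conditions is reached, so $T_3=T_Z$ and $S_{Z,0}(T_3)\approx0$.

The brake has thus lost all its earlier gains. By (5) and (7),
$$(B-6)P(T_3)\gtrsim2006p+3007q\gtrsim5T.$$
By (6), $S_0(T_3)\lesssim T-BP(T_3)\lesssim-4T$. Writing $m_0(T_3)=-d$, we obtain
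$$1\le d\le80,\qquad m_1(T_3)\le-d+O(\delta).\tag{12}$$
For the last inequality, consider the last regular round of this step with $x=0$. It exists because $P(T_3)\gtrsim5T/B$. Just before it, $m_1\le m_0+\varepsilon$. Afterwards $m_0$ changes by $O(\delta)$, and regular plays of action $1$ pay its minimum payoff, $-2000$.

**Step 6: the brake acts.** Put $\gamma=10^{-4}$ and $T_4=T_3+\lfloor\gamma T\rfloor$. By (11), regular rounds in $(T_3,T_4]$ still have $k=2$. In each of them the mover's action $1$ would pay $-2000$.

At a time in this interval, let $j$ and $P'$ count the rounds since $T_3$ with $x=1$ and in the pit, respectively. All other regular rounds are rest profiles. By (3), $(B-6)P'\lesssim8011j$. Together with (12), this gives
$$S_0+dN_0\gtrsim-8020j,\qquad S_1+dN_1\lesssim-1900j.$$
We have $N_0\ge0.99T$ and $T/1100\le N_1\le T/100$. Hence
$$m_0\ge-d-8200\,j/T-O(\delta),\qquad m_1\le-d-190000\,j/T+O(\delta).$$
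A regular play of action $1$ therefore requires $j=O(\delta T)$. So $j\approx P'\approx0$ at $T_4$, and almost all rounds of this step are rest profiles, each paying the mover $5$. It follows that
$$m_0(T_4)\ge-d+4\gamma,\qquad m_1(T_4)\le-d+O(\delta),\qquad S_{Z,0}(T_4)\approx0.\tag{13}$$

**Step 7: return to a fresh time.** Put $\tau'=\lfloor T/\sqrt\varepsilon\rfloor$. We show by induction that no regular round in $(T_4,\tau']$ has $x=1$. Suppose this holds up to $t$.

Action $1$ has then been played at most $\varepsilon t\le\delta T$ more times, so $m_1(t)\le-d+O(\delta)$. By (3) and (13), only $O(\delta t)$ profiles in $(T_4,t]$ are stray or pit. All other plays of the mover's action $0$ pay at least $0$. Hence
$$S_0(t)+(d-3\gamma)N_0(t)\ge\gamma N_0(T_4)+(d-3\gamma)(t-T_4)-O(\delta t)\ge\frac{\gamma t}2-O(\delta t)>0 .$$
Thus $m_0(t)>-d+3\gamma>m_1(t)+\varepsilon$, which completes the induction.

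We have shown that $N_1\le0.009T$ on $[T,\tau']$. So (a) holds on this interval, and $N_1(\tau')\le\sqrt\varepsilon\,\tau'$.

The time $\tau'$ is therefore fresh. Apart from admissibility, the argument used only that its starting time was fresh, so errors do not accumulate across cycles. ∎

**Lemma 3.** *Let all learners be asymptotically greedy. Allow $\xi_i(t)$, given the past and $A(t)$, to have a mean of absolute value at most $\varepsilon/16$ and a $\nu$-subgaussian centered part. For every $\beta>0$, the following holds for all large $n$ and all $t_0\ge30n/\varepsilon$. Given any $n$-prepared history of length $t_0$, the sequence is admissible with probability at least $1-\beta$.*

*Proof.* Apply Lemma 6 to each of the twelve actions, with $\alpha=\varepsilon/16$. With probability at least $1-24e^{-2\alpha^2n/\nu^2}$, for all $i,a$ and $t\ge t_0$,
$$N_{i,a}(t)\,|\hat\mu_{i,a}(t)-m_{i,a}(t)|\le\frac\varepsilon8N_{i,a}(t)+\frac\varepsilon{16}n .$$
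On this event, every action with at least $n$ plays has estimation error at most $\varepsilon/4$.

Take $\eta=\varepsilon/30$ and $L=U+1$ in Definition 1. Up to time $t$, at most $12\eta t+12$ rounds $s+1$ contain a play of an action with $N_{i,a}(s)<\eta s$.

In any other irregular round, an offending player has at least $n$ plays of both actions. For the mover, this follows from the waiver and from $N_0\ge t_0/2$. That player chooses an action whose empirical mean is lower by at least $\varepsilon/2$, so the hypotheses of Definition 1 hold.

In each round, the conditional probability that some player makes a choice covered by Definition 1 is at most $6\eta$. By Azuma's inequality, the number of such rounds in $(t_0,t]$ is at most $12\eta t$ for all $t$, except with probability $\sum_{t>t_0}e^{-18\eta^2t}$.

For large $n$, the two failure probabilities sum to at most $\beta$, and $24\eta t+12\le\varepsilon t$. ∎

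**Lemma 4.** *For each $\delta$ there is a $c>0$ such that, for all sufficiently small $\varepsilon$, the condition in Lemma 2(b) at time $t$ implies $\max_iR_i(t)\ge ct$.*

*Proof.* For a distribution $\pi$ on profiles, put
$$\rho(\pi)=\max_{i,b}\ \mathbb E_{a\sim\pi}\big[u_i(b,a_{-i})-u_i(a)\big].$$
Suppose $\rho(\pi)\le0$. If one action is strictly better for a player against every opposing profile in the support, then that player uses it with probability one.

On $\{\ell=0\}$, this forces $z=0$, then $x=1$, and then $y_1=1$, a contradiction. On $\{x=0\}$, it forces $k=0$ and then $\ell=0$, which leads to the same contradiction.

So the continuous function $\rho$ is positive on the compact set of distributions supported on either set. It is therefore at least some $c>0$ on a neighborhood of that compact set. Apply this to the empirical distribution. ∎

## C Proofs of Theorems 2 and 3

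Algorithm 1 plays both actions infinitely often, almost surely. Otherwise one posterior is eventually fixed, while the other has bounded mean and variance. The unused action then has conditional probability bounded away from zero, which contradicts the conditional Borel–Cantelli lemma.

**Proof of Theorem 2.** Shifting the mover's payoffs changes neither regularity nor regret. Fix $\beta>0$, take $n$ as in Lemma 3, and put $t_0=M^2$.

Consider first the process in which the mover is forced to play $0$. The other players' behavior in it does not depend on $M$. All their counts tend to infinity, and all estimation errors tend to zero. So the rounds in which the brake plays $0$ while $m_{Z,0}<-\varepsilon/2$ have density zero.

Considering the brake's last play of $0$ outside these rounds gives $S_{Z,0}(t)\ge-\varepsilon t/2-o(t)$. Thus the forced history at $t_0$ is $n$-prepared with probability $1-o(1)$ as $M\to\infty$.

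Couple the true process to the forced one. The mover starts with action $0$ with probability $1/2$. Until it first plays $1$, its draw for that action is standard normal.

If its first $t_0$ noise variables are at most $M/4$ in absolute value, its draw for action $0$ has mean at least $M/4$ for large $M$, and variance at most $1$. A union bound shows that it continues with $0$ through $t_0$, except with probability $O(M^2e^{-\Omega(M^2)})$. So the true history is $n$-prepared with probability at least $1/2-o(1)$.

The proof of Lemma 3 uses Definition 1 for the mover only when both its counts are at least $\eta t_0$. Its draws then have bias at most $(M+U+1)/(\eta M^2)$ and variance at most $1/(\eta M^2)$. Both tend to zero, so that proof applies for all large $M$.

Hence (1) has probability at least $(1-\beta)(1/2-o(1))$. Finally let $\beta\to0$. ∎

**Proof of Theorem 3.** Add a seventh player with action $g\in\{0,1\}$, and write $I=\mathbf 1\{a=a^*\}$. Its payoff is $-1$ if $g=1$ and $-2I$ if $g=0$. Each original player receives
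$$u_i(a)+g\,(2I-3U).$$
This game has exact potential $\Phi+g(2I-1)$. By Lemma 1, the original players use $a^*$ in every equilibrium. So $(a^*,1)$ is the unique equilibrium, and it is strict. It pays the seventh player $-1$, and each other player at most $2-2U$.

Prescribe $n$ rounds of $(000000,1)$, then $n$ rounds of $(011111,0)$, and then $(000000,0)$ until $t_0\gg n$. Regard the terms $g(2I-3U)$ as part of the original players' noise. With positive probability this history is $n$-prepared, and the seventh player's estimates are accurate to within $0.05$.

Put $\eta'=\varepsilon/(48U)$. Modify the process by forcing $g=0$ from the first round after $t_0$ in which TS would give $g=1$ probability above $\eta'$. In the modified process, conditional independence bounds the original players' noise bias by $3U\eta'=\varepsilon/16$.

Lemmas 2, 3 and 6 and Azuma's inequality therefore give the following for all $t\ge t_0$, with conditional probability close to one:

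- the profile $a^*$ has occurred at most $t/100$ times;
- the action $g=0$ has been played at least $t/2$ times;
- the seventh player's estimates are accurate to within $0.1$.

On this event, the seventh player's empirical means are bounded, with $\hat\mu_{7,0}\ge-0.14$ and $\hat\mu_{7,1}\le-0.9$. Both counts are at least $n$. For large $n$, the probability of $g=1$ therefore stays below $\eta'$, and the modification is never triggered.

As both counts diverge, this probability tends to zero, so $g=1$ has frequency zero. The lower limit of the average payoff is then at least $-U$ for each original player, and at least $-0.02$ for the seventh. ∎

## D Technical Lemmas

**Lemma 5 (Budget bound).** *In an admissible sequence, fix an action $a$ of player $i$, a level $|\lambda|\le U$, and times $t_0\le t_1\le t$. Put $E=S_{i,a}-\lambda N_{i,a}$. Suppose that $m_{i,a}\ge\lambda$ just before every regular play of $a$ in $(t_1,t]$. Then*
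$$E(t)\ge\min(E(t_1),0)-O(\varepsilon t).$$
*Suppose also that all but $V$ of these regular plays pay at most $\lambda-b$, where $0<b\le2U$. Then the number of plays of $a$ in $(t_1,t]$ is at most*
$$\frac{\max(E(t_1),0)+O(V+\varepsilon t)}b .$$

*Proof.* One round changes $E$ by at most $2U$. Just before the last regular play of $a$ we have $E\ge0$, and at most $\varepsilon t$ plays follow it. If there is no regular play, start from $E(t_1)$ instead. This proves the first claim.

If $a$ is played $J$ times, then $E(t)\le E(t_1)-bJ+O(V+\varepsilon t)$. Combining this with the first claim gives the second. ∎

**Lemma 6 (Uniform concentration).** *Let $D_t$ be the sum of the conditionally centered, $\nu$-subgaussian errors attached to one action after a fixed time. Let $J_t$ be their number. For all $\alpha,n>0$,*
$$\mathbb P\big(\exists t:\ |D_t|\ge\alpha(n+J_t)\big)\le2\exp(-2\alpha^2n/\nu^2).$$

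*Proof.* Take $\theta=2\alpha/\nu^2$. The processes $\exp(\pm\theta D_t-\theta^2\nu^2J_t/2)$ are nonnegative supermartingales starting at $1$. On the stated event, one of them reaches $\exp(2\alpha^2n/\nu^2)$. Ville's maximal inequality gives the bound. ∎
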